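# Back to Black-Box Advice: A Revelation Principle and the Exact Consistency–Robustness Frontier for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an online algorithm for a single-trajectory, time-varying Markov Decision Process (MDP) can gain by looking inside an untrusted machine-learned policy. We prove a revelation principle. On every class of finite MDPs that is closed under mixtures, any consistency and robustness pair achievable with Q-values, a predicted model, or any other untrusted description of the instance is achievable from the recommended actions alone. For the model of Li, Lin, Ren, and Wierman, we then find the exact asymptotic Pareto frontier, in the worst case over the regularity constants. A simple black-box policy attains it, and no form of advice improves on it. Deterministic transitions are different: there, richer advice can at best halve the excess robustness in that model, while in metrical task systems Q-values help exponentially.

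## 1 Introduction

A learning-augmented algorithm combines an untrusted machine-learned policy with a trusted baseline. It should be nearly optimal when the advice is correct (*consistency*) and keep a worst-case guarantee when it is not (*robustness*) [2, 3]. Often the algorithm sees only a recommended action. A learned controller usually has more to offer, such as a critic or a model of the environment.

Li, Lin, Ren, and Wierman [1] asked whether this extra information improves the tradeoff in MDPs. Given a baseline with ratio of expectations $\mathsf{ROB}$, their *grey-box* procedure uses Q-value advice $\widetilde Q$ to be $(1+o(1))$-consistent and $(\mathsf{ROB}+o(1))$-robust. Their *black-box* procedure cannot do both.

Two features of that comparison leave the question open. The negative result concerns one particular black-box procedure. The positive result assumes $\|\widetilde Q_t-Q_t^\star\|_\infty=o(T)$ even for bad advice, so the predicted values are trusted to first order. The authors name general black-box procedures, and a systematic account of structural information, as open directions. We address both through the following question:

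*When advice is **fully untrusted**, what is the best tradeoff over **all algorithms**, and how does it depend on the **form of the advice**?*

### 1.1 Contributions

We compare action advice with *white-box* advice, a prediction of the entire instance. White-box advice can simulate Q-values and every other description of the instance.

**A revelation principle.** For every class of finite instances, the black-box frontier equals the white-box frontier of the mixtures of that class (Theorem 5.1). On a mixture-closed class, opening the box therefore gains nothing, at any horizon. Bounded costs, Lipschitz Q-values, and baselines that are competitive, restartable, or forgetful all define such classes.

**The exact frontier.** Consider the model of [1] with costs in $[1,\theta]$ and no trust assumption. We determine the optimal robustness $\Lambda(k)$ for every consistency $k$ (Theorems 5.2 and 5.3). The curve runs from $(1,\theta)$ to $(\mathsf{ROB},\mathsf{ROB})$. It consists of two line segments joined by the arc

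$$\Lambda(k)=\mathsf{ROB}-1+\cosh\big(\operatorname{arcosh}\theta-\operatorname{arcosh}k\big).$$

A black-box algorithm with bandit feedback attains it, and the lower bound holds for all randomized white-box algorithms. For example, if $\theta=100$, $\mathsf{ROB}=10$ and $k=2$, the optimal robustness is about $35.8$. A coin flip between the two policies guarantees $90$.

**Deterministic transitions.** Determinism is not preserved by mixtures. In the model above, no advice can then do better than halving $\Lambda(k)-\mathsf{ROB}$. Moreover, the conclusion of the grey-box theorem of [1] is unattainable once its trust assumption alone is removed (Theorem 5.4). In metrical task systems, Q-values beat every black-box algorithm exponentially, and this advantage disappears for mixtures (Theorem 5.5).

### 1.2 Related Work

**Learning-Augmented Algorithms with Black-Box Advice.** Action advice has been studied for metrical task systems [4] and convex function chasing [5]. In general metric problems, $(1+\epsilon)$-consistency requires robustness exponential in $1/\epsilon$ [6, 7, 8]. Dallot et al. [9] propose actions as a standard prediction format for all online problems. Theorem 5.1 gives a condition under which this format loses nothing.

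**Online Decisions with Structural Information.** Besides [1], Q-value advice is used in [10] to reduce regret in episodic tabular MDPs. Value predictions for metrical task systems are developed in [11, 12], with bounds in terms of prediction error. Distributional advice is considered in [13], and arbitrary untrusted advice strings in [14]. We know of no earlier equivalence between action advice and arbitrary advice for general MDPs, and of no exact frontier for the model of [1].

**Sources of the Techniques.** Replacing arbitrary messages by action recommendations is the revelation principle of economics [15, 16]. Our version must also preserve a guarantee against false messages, which we obtain by a minimax argument in the spirit of Yao [17]. The algorithm combines a random threshold, as in ski rental [18], with importance weighting [19] over blocks [20]. Lemma 2 is a conditional form of the perturbation argument in [1].

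## 2 Problem Setting

Let $[T]=\{0,\dots,T-1\}$. An *instance* $I$ is an MDP with states $\mathcal X$, actions $\mathcal U$, kernels $P_t$ and costs $c_t\ge0$, together with a baseline policy $\overline\pi$.

The algorithm does not know $I$. At step $t$ it sees $x_t$ and $\overline u_t=\overline\pi_t(x_t)$ and chooses $u_t$, possibly at random. It then sees only the incurred cost and $x_{t+1}$.

Write $J(\cdot)$ for expected total cost, $J^\star$ for its optimum, and $Q_t^\star,V_t^\star$ for the optimal value functions. All functions are assumed measurable. The Bellman equations give, for any algorithm $\mathcal A$,

$$J(\mathcal A)-J^\star=\mathbb E\sum_{t\in[T]}\big(Q_t^\star(x_t,u_t)-V_t^\star(x_t)\big).\tag{1}$$

The numbered assumptions below are used only in Theorems 5.2–5.4.

**Assumption 1 (Lipschitz costs).** $\mathcal X$ and $\mathcal U$ lie in normed spaces, and $\mathcal U$ is convex and compact with diameter $\gamma$. Each $c_t$ is $L$-Lipschitz for the sum of the two norms and takes values in $[1,\theta]$.

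We set $\kappa=\theta-1$ and call $f_t=(c_t-1)/\kappa\in[0,1]$ the *loss*. The expected average loss is denoted by $F$, so that $J=T(1+\kappa F)$.

## 3 Consistency and Robustness in MDPs

### 3.1 Wasserstein-Robust Baselines

For a law $\mu$ of $(x_t,u_t)$, let $\mu_{t:t'}$ be the law of $(x_{t'},u_{t'})$ when the baseline acts from step $t+1$ on.

**Assumption 2 (Robust baseline [1]).** $J(\overline\pi)\le\mathsf{ROB}\cdot J^\star$, where $1<\mathsf{ROB}<\theta$. For some $p\ge1$ and a summable function $s$ that does not depend on $T$,

$$W_p(\mu_{t:t'},\nu_{t:t'})\le s(t'-t)\,W_p(\mu,\nu)\qquad\text{whenever }W_p(\mu,\nu)\le\gamma.$$

We abbreviate $\rho=\mathsf{ROB}$. Let $\phi_{t,t'}(x)$ be the expected loss at step $t'$ when the baseline starts from $x$ at step $t$. Apply Assumption 2 to the point masses at $(x,u)$ and $(x,\overline\pi_t(x))$. With $\sigma=L\gamma s/\kappa$, this gives the *forgetting property*

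$$\big|\mathbb E[f_{t'}\mid x_t=x,\ u_t=u,\ \overline\pi\text{ afterwards}]-\phi_{t,t'}(x)\big|\le\sigma(t'-t).\tag{2}$$

### 3.2 Three Forms of Advice

Advice is fixed before the algorithm tosses its coins.

- **Black-box:** the algorithm sees $\widetilde u_t=\widetilde\pi_t(x_t)$ at the current state. The advice is exact if $\widetilde\pi$ is greedy for $Q^\star$.
- **Grey-box:** it receives functions $\widetilde Q_t$. The advice is exact if $\widetilde Q=Q^\star$.
- **White-box:** it receives a whole instance $\widehat I$ of the class. The advice is exact if $\widehat I=I$.

**Definition 1.** On a class $\mathcal M$, an algorithm is **$k$-consistent** if $J\le kJ^\star$ on every instance with exact advice. It is **$l$-robust** if $J\le lJ^\star$ on every instance with any advice.

The sets of achievable pairs $(k,l)$ satisfy

$$\mathcal P_{\rm black}(\mathcal M)\subseteq\mathcal P_{\rm grey}(\mathcal M)\subseteq\mathcal P_{\rm white}(\mathcal M).\tag{3}$$

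More generally, any advice whose correct value is determined by the instance can be computed from $\widehat I$. A white-box lower bound therefore applies to all such advice.

In [1] the advice is Lipschitz in the action, so exact advice exists only under the following condition.

**Assumption 3 (Lipschitz Q-values).** Each $Q_t^\star(x,\cdot)$ is $L$-Lipschitz.

Let $\mathcal W(L,\gamma,s)$ be the class satisfying Assumptions 1–3, for fixed $\theta$ and $\rho$. We put no bound on the advice error

$$\mathrm{err}(\widetilde\pi)=\sum_t\sup_x\big(Q_t^\star(x,\widetilde\pi_t(x))-V_t^\star(x)\big).$$

If $\widetilde\pi$ is greedy for $\widetilde Q$, this error is at most $2\sum_t\|\widetilde Q_t-Q_t^\star\|_\infty$.

### 3.3 Mixtures

Fix $T$ and a finite action set. A *finite instance* has finitely many states at each step and a possibly random initial state. Its kernels give a finitely supported joint law for the cost and the next state. All states come from one universe that is closed under forming tuples with actions and real numbers.

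The *record* of a black-box run at step $t$ is

$$h_t=(x_0,\overline u_0,\widetilde u_0,u_0,c_0,\ \dots,\ x_t,\overline u_t,\widetilde u_t).$$

**Definition 2.** Take finitely many instances $I_j$ with advice $\widetilde\pi_j$ and probabilities $w_j$. Their **mixture** draws $j\sim w$ in secret and runs $I_j$. Its state is the record $h_t$, and its baseline plays $\overline u_t$.

The class $\mathsf{mix}(\mathcal M)$ consists of the mixtures of members of $\mathcal M$ that either have one component or have exact advice in every component. We call $\mathcal M$ **mixture-closed** if $\mathsf{mix}(\mathcal M)\subseteq\mathcal M$.

Lemma 1 shows that a mixture is again a finite instance. A one-component mixture only adds the history to the state.

## 4 The Randomized Audit Policy (RAP)

RAP follows the advice until its estimated excess loss over the baseline reaches a random budget, and then switches for good. The baseline's loss is not observed, so it is estimated by occasional audits.

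For $1\le k\le\theta$ and $0\le z<1$, define

$$\Gamma_k(z)=\frac{(k-1)(z/\kappa+z^2/2)}{1-z},\qquad z_k=1-\sqrt{\frac{(k-1)(\theta+1)}{(k+1)(\theta-1)}}.$$

The *budget* $R\in[0,1]$ has distribution function $q_k(z)=\min\{1,\Gamma_k'(z)\}$ on $[0,1)$, with $q_k(1)=1$.

> **Algorithm 1** (parameter $k$)
>
> Draw $R$. Set $n=\lceil T^{1/4}\rceil$ and $D=0$. For each block of $n$ steps (the last may be shorter):
>
> 1. If $D\ge RT$, follow the baseline for the rest of the horizon.
> 2. Otherwise draw $\xi\sim\mathrm{Bernoulli}(1/n)$. Throughout the block, play $\overline u_t$ if $\xi=1$ and $\widetilde u_t$ if $\xi=0$.
> 3. Let $a$ be the total loss of the block, and set $D\leftarrow D+a-n\xi a$.

For large $k$ it pays to use the baseline's own guarantee as well. Put

$$z_+=\frac{\theta-\rho}{\theta-1},\qquad z_-=\frac{2z_+}{\rho+1}.$$

*RAP with target $k\in[1,\rho]$* is Algorithm 1 with parameter $k$ if $z_k\ge z_-$. Otherwise, let $k_0\in(1,k)$ solve $z_{k_0}=z_-$. RAP then follows the baseline throughout with probability $\lambda=(k-k_0)/(\rho-k_0)$, and runs Algorithm 1 with parameter $k_0$ with probability $1-\lambda$. It does not need to know $L$, $\gamma$ or $s$.

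## 5 Main Results

### 5.1 The Revelation Principle

**Theorem 5.1 (Revelation Principle).** For every nonempty class $\mathcal M$ of finite instances,

$$\mathcal P_{\rm black}(\mathcal M)=\mathcal P_{\rm white}(\mathsf{mix}(\mathcal M)).$$

In particular, if $\mathcal M$ is mixture-closed, the three sets in (3) coincide.

If $\mathcal M$ contains all mixtures of its members, whatever their advice, then each $(k,l)\in\mathcal P_{\rm white}(\mathcal M)$ is achieved by a black-box algorithm satisfying

$$J\le\min\{kJ(\widetilde\pi),\ lJ^\star\}\qquad\text{for every instance and every }\widetilde\pi.$$

The reason is that a hard distribution for black-box algorithms is itself a stochastic MDP. An algorithm designed for that distribution already knows the Q-values of this MDP, and its entire model. The last statement adds that a guarantee for perfect predictions extends to all advice at no cost. Examples of mixture-closed classes are given in Appendix A.1, and the proof is in Appendix C.

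### 5.2 The Exact Frontier

For $1\le k\le\rho$, define

$$\Lambda(k)=\rho+\kappa\max_{z_-\le z\le z_+}\big(z-\Gamma_k(z)\big).\tag{4}$$

By Lemma 3, the maximum is attained at the point of $[z_-,z_+]$ nearest to $z_k$. When $z_k$ lies in this interval,

$$\Lambda(k)=\rho-1+\theta k-\sqrt{(\theta^2-1)(k^2-1)},$$

which is the arc of Section 1.1. On either side of the arc, $\Lambda$ is affine.

**Theorem 5.2 (Black-Box Consistency and Robustness).** For all fixed $L,\gamma,s$, RAP with target $k$ satisfies

$$J(\mathrm{RAP})\le\min\big\{k\,(J^\star+\mathrm{err}(\widetilde\pi)),\ \Lambda(k)J^\star\big\}+o(T),$$

uniformly over $\mathcal W(L,\gamma,s)$ and all advice. Hence it is $(k+o(1))$-consistent and $(\Lambda(k)+o(1))$-robust. If $\sum_j j\,s(j)<\infty$, the additive term is $O(T^{3/4})$.

**Theorem 5.3 (White-Box Impossibility).** For every $k\in[1,\rho]$ and $\eta>0$, there are $L$ and an exponentially decaying $s$ with the following property. Every white-box algorithm that is $(k+o(1))$-consistent on $\mathcal W(L,1,s)$ has robustness at least $\Lambda(k)-\eta$ for all large $T$.

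Note that $\Lambda(1)=\theta$, a ratio that every policy achieves. Thus $(1+o(1))$-consistency leaves no nontrivial robustness guarantee that is uniform in the regularity constants, even if $\mathsf{ROB}$ is close to $1$. The proofs are in Appendices D and E.

### 5.3 Deterministic Transitions

The proof of Theorem 5.3 uses a regime change at a random time, encoded in an unbounded state coordinate. Half of the lower bound survives without it.

As in [1], call a baseline *restartable* if its cost-to-go from every state $x$ at every step $t$ is at most $\rho V_t^\star(x)$.

**Theorem 5.4 (Deterministic Impossibility).** Restrict $\mathcal W(L,1,s)$ to deterministic instances with $\mathcal X=(0,1]$. For every $k\in[1,\rho]$ and $\eta>0$, there are $L$ and an exponentially decaying $s$ such that the following hold for white-box algorithms and all large $T$.

1. Consistency $k+o(1)$ forces robustness at least $\rho+\frac12(\Lambda(k)-\rho)-\eta$.
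2. Even on the subclass with restartable baselines, consistency $1+o(1)$ forces robustness at least $\rho+\frac{(\rho-1)(\theta-\rho)}{2\rho}$.

The instances in part 2 satisfy every condition of [1, Theorem 5.4] except the bound on $\|\widetilde Q_t-Q_t^\star\|_\infty$. That bound therefore cannot be dropped, whichever algorithm is used.

Finally, the closure hypothesis in Theorem 5.1 is necessary in a strong sense. Appendix A.2 describes metrical task systems as deterministic MDPs and proves the following.

**Theorem 5.5 (Exponential Separation).** Let $0<\epsilon\le1$. For metrical task systems on any finite metric space, some grey-box algorithm is $(1+\epsilon)$-consistent and $(5+4/\epsilon)\mathsf{ROB}$-robust.

There is such a class $\mathcal T$, with $\mathsf{ROB}=3$, on which every $(1+\epsilon)$-consistent black-box algorithm has robustness at least $\lfloor e^{1/\epsilon-1}\rfloor$. The same lower bound holds for white-box algorithms on $\mathsf{mix}(\mathcal T)$.

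## 6 Concluding Remarks

Untrusted structural information improves the worst-case tradeoff only on classes that exclude some mixtures. Determinism is one such restriction: it makes an exact Q-value a statement about the realized future, which can be checked. When the environment can itself carry the relevant uncertainty, recommended actions are enough.

**Limitations and Future Work.** Theorem 5.1 assumes finite instances and does not give an efficient reduction. The curve $\Lambda$ is the worst case over $L$ and $s$, and small fixed constants may allow a better one. Its exact analogues for deterministic transitions, bounded state spaces, and restartable baselines remain open.

## A Application Examples

### A.1 Mixture-Closed Classes

**Proposition A.1.** Any collection of the following conditions, with any fixed constants, defines a mixture-closed class of finite instances:

1. costs lie in a given interval;
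2. $J(\overline\pi)\le\rho J^\star$;
3. the baseline is restartable;
4. the forgetting property (2) holds;
5. $Q_t^\star(x,\cdot)$ is $L$-Lipschitz for a given metric on $\mathcal U$.

If condition 5 is omitted, the class contains all mixtures of its members.

*Proof.* Condition 1 is clearly preserved. The baseline of a mixture plays the baseline of the hidden component. Its cost-to-go and both terms in (2) are therefore posterior averages of the same quantities for the components. By Lemma 1, $V^\star$ is at least the posterior average of the components' optimal values. This gives conditions 2–4. On $\mathsf{mix}(\mathcal M)$, the function $Q^\star$ equals its posterior average, which gives condition 5. ∎

### A.2 Metrical Task Systems: Proof of Theorem 5.5

Let $(\mathcal U,d)$ be a finite metric space with starting point $u_{-1}=o$. An instance has a fixed sequence of tasks $r_t:\mathcal U\to\mathbb R_+$. The state is $x_t=(u_{t-1},r_t)$ and the cost is $d(u_{t-1},u_t)+r_t(u_t)$. The baseline is a sequence of points $\overline u_t$ revealed online. The cost of each action is thus known before it is played.

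**Grey-box algorithm.** Let $v=\max\{0,\min_u\widetilde Q_0(x_0,u)\}$. The algorithm has three phases.

1. Follow the baseline as long as this keeps the total cost at most $\epsilon v/2$.
2. Act greedily for $\widetilde Q$ as long as this keeps the total cost at most $(1+\epsilon)v$.
3. Follow the baseline to the end.

With exact advice, $v=J^\star$. Phase 2 starts within distance $\epsilon v/2$ of $o$. Joining the optimal trajectory through $o$ shows that the optimal cost-to-go is then at most $\epsilon v/2+v$. Hence phase 3 never starts, and the total cost is at most $(1+\epsilon)J^\star$.

With arbitrary advice, phase 1 ends early only if $v<2J(\overline\pi)/\epsilon$. Phase 3 starts within distance $(1+\epsilon)v$ of $o$, so it costs at most $(1+\epsilon)v+J(\overline\pi)$. The total is at most $2(1+\epsilon)v+J(\overline\pi)\le(5+4/\epsilon)J(\overline\pi)$.

**Black-box lower bound.** An exponential bound for action advice is due to [7]. We include a proof because we require consistency only for exact advice.

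Let $N=\lfloor e^{1/\epsilon-1}\rfloor$, $\mathcal U=\{-1,0,\dots,N\}\subset\mathbb R$ and $o=0$. Number the tasks $1,\dots,N+1$. A task *allows* a set if it costs $0$ there and $3N$ elsewhere. The class $\mathcal T$ has the following members.

- In $I_j$, for $1\le j\le N$, each task $i\le j$ allows $\{-1,i\}$, and later tasks allow $\{j\}$.
- In $I_0$, each task $i\le N$ allows $\{-1,i\}$, and the last task allows $\{-1\}$.

The baseline plays $-1$ when it is allowed, and the single allowed point otherwise. On $I_j$ it pays $j+2\le3j$, while $J^\star=j$. On $I_0$ it pays $J^\star=1$.

On $I_0$, recommend $i$ at each task $i\le N$. Let $\tau$ be the first such task at which the algorithm disobeys, with $\tau=\infty$ if there is none. Through task $\min\{\tau,j\}$, the run on $I_j$ with exact advice is identical. If $\tau\le j$, that run costs at least $j+2\tau$, through either a detour to $-1$ or a penalty.

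Consistency therefore gives $M_j:=\mathbb E[\tau\mathbf 1\{\tau\le j\}]\le\epsilon j/2$. Summation by parts yields

$$\mathbb P(\tau\le N)=\frac{M_N}{N}+\sum_{j<N}\frac{M_j}{j(j+1)}\le\frac\epsilon2(1+\ln N)\le\frac12.$$

When $\tau>N$, the cost on $I_0$ is at least $2N+1$. The robustness is thus at least $N$. Theorem 5.1 transfers this bound to white-box algorithms on $\mathsf{mix}(\mathcal T)$. ∎

## B Useful Lemmas

### B.1 Mixture Lemma

**Lemma 1.** In a mixture, the posterior $w_j(h_t)$ of component $j$ does not depend on the algorithm, and the mixture is a finite instance. If $Q^{\star,j},V^{\star,j}$ are the value functions of $I_j$, then

$$Q_t^\star(h_t,u)\ge\sum_jw_j(h_t)Q_t^{\star,j}(x_t,u),\qquad V_t^\star(h_t)\ge\sum_jw_j(h_t)V_t^{\star,j}(x_t).$$

Both are equalities if there is one component or all advice is exact. In these cases $J^\star=\sum_jw_jJ^\star_{I_j}$.

*Proof.* The probability of $(j,h_t)$ is a factor determined by $(w_j,I_j,\widetilde\pi_j)$ times the algorithm's action probabilities along $h_t$. The latter do not depend on $j$ and cancel in Bayes' rule. So the law of $(c_t,h_{t+1})$ depends only on $(h_t,u_t)$.

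Now use backward induction from $V_T^\star=0$. By the tower property, the statement for $V_{t+1}^\star$ gives the statement for $Q_t^\star$. A minimum of averages is at least the average of the minima, which gives the statement for $V_t^\star$.

This last step is an equality if the components with $w_j(h_t)>0$ have a common minimizer. That is trivial for one component. For exact advice, the action $\widetilde u_t$ written in $h_t$ is a common minimizer. ∎

### B.2 Perturbation Lemma

Let $N=\lceil T/n\rceil$ and $t_i=\min\{in,T\}$. Let $\mathcal H_t$ contain the run up to the arrival of $x_t$, before any coin for step $t$ is tossed. Define

$$b_i=\sum_{t_i\le t'<t_{i+1}}\phi_{t_i,t'}(x_{t_i}),\qquad \overline W_j=\sum_{t_j\le t'<T}\phi_{t_j,t'}(x_{t_j}),\qquad \omega_n=\sum_{r\ge1}\min\{r,n\}\,\sigma(r).$$

Thus $b_i$ is the baseline's expected loss in block $i$ from the current state, and $\overline W_j$ is its loss-to-go. By dominated convergence, $\omega_n=o(n)$.

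**Lemma 2.** Under (2), for every algorithm and every $0\le j\le N$,

$$\Big|\mathbb E\Big[\sum_{j\le i<N}b_i\,\Big|\,\mathcal H_{t_j}\Big]-\overline W_j\Big|\le N\omega_n.$$

*Proof.* For $t<t'$, averaging (2) over the action gives

$$\big|\mathbb E[\phi_{t+1,t'}(x_{t+1})\mid\mathcal H_t]-\phi_{t,t'}(x_t)\big|\le\sigma(t'-t).$$

Let $t'$ lie in block $i\ge j$. Telescoping over $t_j\le t<t_i$ gives

$$\big|\mathbb E[\phi_{t_i,t'}(x_{t_i})\mid\mathcal H_{t_j}]-\phi_{t_j,t'}(x_{t_j})\big|\le\sum_{r>t'-t_i}\sigma(r).$$

The right side sums to at most $\omega_n$ over each block. ∎

### B.3 Budget Lemma

**Lemma 3.** Let $R$ have distribution function $q_k$.

1. For $z\in[0,1]$, $\ \mathbb E[\mathbf 1\{R\le z\}(1+R-2z)]\le(k-1)(1/\kappa+z)$.
2. The function $\psi(z)=\mathbb E\min\{R,z\}$ is concave, nondecreasing and $1$-Lipschitz. For $0\le z<1$ it equals $\max_{0\le y\le z}(y-\Gamma_k(y))$.
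3. For $k>1$, the concave function $z-\Gamma_k(z)$ is maximized at $z_k$, and $1+\kappa(z_k-\Gamma_k(z_k))=\theta k-\sqrt{(\theta^2-1)(k^2-1)}$.
4. $\Gamma_\rho(z_-)=z_-$.

*Proof.* If $k=1$, then $R=1$ and parts 1 and 2 are immediate. Let $k>1$. We can write

$$\Gamma_k(z)=\frac{k-1}{2}\Big(\frac{\theta+1}{\kappa(1-z)}-\frac{2\theta}{\kappa}+1-z\Big),\qquad \Gamma_k'(z)=\frac{k-1}{2}\Big(\frac{\theta+1}{\kappa(1-z)^2}-1\Big).$$

So $\Gamma_k'$ increases from $(k-1)/\kappa\le1$ and equals $1$ at $z_k$. Substituting $z_k$ gives part 3. Part 2 follows from $\psi(z)=\int_0^z(1-q_k)$.

The left side of part 1 is $(1-z)q_k(z)-\int_0^zq_k$. For $z\le z_k$ this equals

$$\frac{d}{dz}\big[(1-z)\Gamma_k(z)\big]=(k-1)(1/\kappa+z).$$

For $z\ge z_k$ it is decreasing, which proves part 1.

Finally, for $z>0$ the equation $\Gamma_\rho(z)=z$ reads $(\rho-1)(1/\kappa+z/2)=1-z$. Its solution is $z_-$. ∎

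## C Proof of Theorem 5.1

By Kuhn's theorem [21], a randomized player with perfect recall can be replaced by one that randomizes afresh at each history, with the same outcome law in every environment. We therefore identify black-box algorithms with maps $\mathcal B$ from records to distributions on $\mathcal U$.

These maps form a compact set in the product topology. Each cost $J_I(\mathcal B,\widetilde\pi)$ is a polynomial in finitely many coordinates, and hence is continuous. A random choice between two such algorithms is again such an algorithm.

**Step 1. From white-box to black-box.** Let $(\mathcal A_{\widehat I})$ be $k$-consistent and $l$-robust on $\mathsf{mix}(\mathcal M)$. Let $\mathcal B_{\widehat I}$ be the black-box algorithm that runs $\mathcal A_{\widehat I}$ and presents each record to it as the state.

Running $\mathcal B_{\widehat I}$ on $(I,\widetilde\pi)$ is the same as running $\mathcal A_{\widehat I}$ on the one-component mixture of $(I,\widetilde\pi)$. Robustness and Lemma 1 give

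$$J_I(\mathcal B_{\widehat I},\widetilde\pi)\le lJ_I^\star\qquad\text{for all }\widehat I\in\mathsf{mix}(\mathcal M),\ I\in\mathcal M\text{ and }\widetilde\pi.\tag{5}$$

If $\widehat I$ is the mixture of exactly advised pairs $(I_j,\widetilde\pi_j)$ with weights $w_j$, then consistency and Lemma 1 give

$$\sum_jw_jJ_{I_j}(\mathcal B_{\widehat I},\widetilde\pi_j)=J_{\widehat I}(\mathcal A_{\widehat I})\le kJ^\star_{\widehat I}=k\sum_jw_jJ_{I_j}^\star.\tag{6}$$

We need a single $\mathcal B$ that satisfies two families of constraints:

- $J_I(\mathcal B,\widetilde\pi)-lJ_I^\star\le0$ for all pairs $(I,\widetilde\pi)$;
- $J_I(\mathcal B,\widetilde\pi)-kJ_I^\star\le0$ for all exactly advised pairs.

Suppose there is none. By compactness, finitely many of these constraints, say $g_i(\mathcal B)\le0$, are already infeasible. The vectors $(g_i(\mathcal B))_i$ form a compact convex set that misses the nonpositive orthant. Strict separation gives weights $\alpha_i\ge0$ with

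$$\sum_i\alpha_ig_i(\mathcal B)>0\qquad\text{for every }\mathcal B.$$

Let $\widehat I$ be the mixture of the pairs appearing in the consistency constraints, with weights proportional to their $\alpha_i$. If those weights all vanish, take any $\widehat I$. Then (5) and (6) give $\sum_i\alpha_ig_i(\mathcal B_{\widehat I})\le0$, a contradiction.

**Step 2. From black-box to white-box.** Let $\mathcal B$ achieve $(k,l)$ on $\mathcal M$. Fix a representation of each $\widehat I\in\mathsf{mix}(\mathcal M)$ as a mixture.

If all its advice is exact, let $\mathcal A_{\widehat I}$ apply $\mathcal B$ to the current state, which is a record. Otherwise $\widehat I$ has one component $I_1$. In that case, first overwrite the recommendations in the record by those of an optimal policy of $I_1$, extended arbitrarily to other states, and then apply $\mathcal B$.

On any true instance in $\mathsf{mix}(\mathcal M)$, the resulting cost is $\sum_jw_jJ_{I_j}(\mathcal B,\pi_j)$ for some advice $\pi_j$. This advice is exact when the prediction is correct. Since $J^\star=\sum_jw_jJ_{I_j}^\star$, both guarantees carry over.

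**Step 3. Consequences.** If $\mathsf{mix}(\mathcal M)\subseteq\mathcal M$, then

$$\mathcal P_{\rm white}(\mathcal M)\subseteq\mathcal P_{\rm white}(\mathsf{mix}(\mathcal M))=\mathcal P_{\rm black}(\mathcal M),$$

so the sets in (3) coincide.

Now suppose $\mathcal M$ contains all mixtures. Obeying the recommendation is a policy in any mixture, so $J^\star_{\widehat I}\le\sum_jw_jJ_{I_j}(\widetilde\pi_j)$ for arbitrary advice. Use this bound in place of the last equality in (6). Step 1 then applies with the consistency constraints $J_I(\mathcal B,\widetilde\pi)\le kJ_I(\widetilde\pi)$ for all pairs. ∎

## D Black-Box Consistency and Robustness Analysis

We prove Theorem 5.2, starting with Algorithm 1 with parameter $k$.

**Step 1. The shadow run.** Let the *shadow run* be Algorithm 1 with line 1 deleted. It is independent of $R$, and we couple the real run to agree with it until the switch.

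Along the shadow run, let $a_i$ be the loss of block $i$, let $\widehat b_i=n\xi_ia_i$, and let $b_i$ be as in Lemma 2. Put

$$A=\sum_ia_i,\qquad B=\sum_ib_i,\qquad D_j=\sum_{i<j}(a_i-\widehat b_i),$$

$$Z=\frac1T\max_{0\le j\le N}D_j,\qquad \mathcal E=\max_{0\le j\le N}\Big|\sum_{i<j}(\widehat b_i-b_i)\Big|.$$

Given $\mathcal H_{t_i}$, the estimate $\widehat b_i$ has mean $b_i$ and second moment at most $n^3$. Doob's $L^2$ inequality gives $\mathbb E\mathcal E\le2\sqrt{Nn^3}=O(T^{3/4})$.

Set $\delta=\omega_n/n+T^{-1/4}$. Then $\delta=o(1)$, and $\delta=O(T^{-1/4})$ if $\sum_jj\,s(j)<\infty$.

Let $\tau$ be the first $j$ with $D_j\ge RT$, or $N$ if there is none. The real run has expected total loss $\mathbb E[\sum_{i<\tau}a_i+\overline W_\tau]$. The event $\{\tau=j\}$ is determined by $R$ and $\mathcal H_{t_j}$, so Lemma 2 gives

$$TF\le\mathbb EY+N\omega_n,\qquad\text{where }Y=\sum_{i<\tau}a_i+\sum_{i\ge\tau}b_i.\tag{7}$$

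**Step 2. Pathwise bounds.** We claim that

$$0\le TZ\le A\le T,\qquad B\le T(1-Z)+\mathcal E,\qquad Y\le B+T\min\{R,Z\}+n+\mathcal E.\tag{8}$$

The first bound holds because $D_0=0$ and $\widehat b_i\ge0$.

For the second, note that $a_i$ and $b_i$ are at most the length of block $i$. Hence $\sum_{i<j}(a_i-b_i)\le T-B$ for every $j$, and so $D_j\le T-B+\mathcal E$.

For the third, $D$ rises by at most $n$ per block, so $D_\tau\le T\min\{R,Z\}+n$. Also $Y\le B+D_\tau+\mathcal E$.

**Step 3. Consistency.** If $R>Z$, then $Y=A$. If $R\le Z$, then (8) gives

$$Y-A\le T(1+R-2Z)+n+2\mathcal E.$$

Average over $R$ using Lemma 3(1), and then use $TZ\le A$ and (7):

$$TF\le k\,\mathbb EA+(k-1)T/\kappa+O(\delta T).$$

Equivalently, $J\le k(T+\kappa\,\mathbb EA)+O(\delta T)$. Here $T+\kappa\,\mathbb EA$ is the cost of the shadow run. That run audits $T/n$ steps in expectation, so by (1) and Assumption 3 its cost is at most $J^\star+\mathrm{err}(\widetilde\pi)+L\gamma T/n$. Hence

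$$J\le k\,(J^\star+\mathrm{err}(\widetilde\pi))+O(\delta T).\tag{9}$$

**Step 4. Robustness.** Let $\overline F=F(\overline\pi)$. Lemma 2 with $j=0$ gives $\mathbb EB=T\overline F+O(\delta T)$. By (8), $\mathbb EZ\le1-\overline F+O(\delta)$. Combining (7), (8), Jensen's inequality and Lemma 3(2),

$$F\le\overline F+\psi(1-\overline F)+O(\delta).$$

If $\overline F\ge1-z_+$, this gives $J\le J(\overline\pi)+\kappa\psi(z_+)T+O(\delta T)$.

If $\overline F<1-z_+$, we use that $y\mapsto y+\psi(1-y)$ is nondecreasing and that $1+\kappa(1-z_+)=\rho$. This gives $J\le\rho T+\kappa\psi(z_+)T+O(\delta T)$.

Since $J^\star\ge T$ and $J(\overline\pi)\le\rho J^\star$, in both cases

$$J\le(\rho+\kappa\psi(z_+))J^\star+O(\delta T).\tag{10}$$

**Step 5. Matching the frontier.** If $z_k\ge z_-$, Lemma 3 gives $\rho+\kappa\psi(z_+)=\Lambda(k)$, and (9) and (10) prove the theorem.

Otherwise RAP mixes the baseline with parameter $k_0$, where $(1-\lambda)k_0+\lambda\rho=k$. Applying (9) to $k_0$ shows that the mixture satisfies (9) for $k$. By (10), its robustness factor is

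$$\rho+(1-\lambda)\kappa\big(z_--\Gamma_{k_0}(z_-)\big)=\rho+\kappa\big(z_--\Gamma_k(z_-)\big)=\Lambda(k).$$

The first equality holds because $\Gamma_k$ is affine in $k$ and $\Gamma_\rho(z_-)=z_-$. The second holds by concavity, since $z_k<z_-$. ∎

## E White-Box Impossibility Analysis

We build a *promised* instance, in which a costly action preserves a stock that pays off later. We also build a *decoy*, which looks the same at first but never pays off. On both, the algorithm receives the promised instance as its advice.

### E.1 The Instances

Fix integers $m\ge1$ and $1\le H<T$, and numbers $g,\beta\in(0,1]$. Let $\mathcal U=[0,1]$ and $\overline\pi\equiv0$. The state is $(v,y)\in(0,1]\times[0,\infty)$ with the $\ell_1$ norm, and it starts at $(1,0)$.

With $\varphi_t=\min\{1,y_t\}$, the promised instance is

$$f_t=(1-\varphi_t)u_t+\varphi_t(1-gv_t),$$

$$v_{t+1}=\min\{1,\ v_te^{\varphi_tu_t-m(1-u_t)}\},\qquad y_{t+1}=y_t/2+2^T\chi_t.$$

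The shocks $\chi_t$ are independent. They are $\mathrm{Bernoulli}(1/(H-t))$ for $t<H$ and zero afterwards. From the initial state, $\varphi_t=\mathbf 1\{t\ge S\}$ with $S$ uniform on $\{1,\dots,H\}$.

In the *deterministic version* we delete $y$ and set $\varphi_t=\mathbf 1\{t\ge H\}$, so that $S=H$.

The decoy has the same dynamics without shocks, or with $\varphi\equiv0$ in the deterministic version. Its losses are

$$f_t=u_t\quad(t<H),\qquad f_t=\beta\min\{1,\,m|u_t-\zeta_t|\}\quad(t\ge H),$$

for some fixed numbers $\zeta_t\in[0,1]$. It has $J^\star=T$ and $J(\overline\pi)\le T+\kappa\beta(T-H)$.

**Lemma 4.** All these instances satisfy Assumptions 1 and 3 with $L=\kappa(6m+7)$. They satisfy the Wasserstein condition with $p=1$ and $s(j)=(m+2)2^{1-j}$.

*Proof.* All losses are $m$-Lipschitz, which gives Assumption 1.

For fixed shocks, one step is an $(m+2)$-Lipschitz function of $(v,y,u)$. A baseline step multiplies $v$ by $e^{-m}$ and halves differences in $y$. Coupling two runs through the same shocks gives the Wasserstein condition.

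The decoy's losses do not depend on the state, so Assumption 3 holds for it. It remains to check Assumption 3 for the promised instance, at every state. Put $d=-\ln v$, so that

$$d_{t+1}=\big(d_t-\varphi_tu_t+m(1-u_t)\big)^+.$$

The sequence $\varphi_t$ does not depend on the actions. It equals $1$ on at most two intervals, and its other values sum to at most $2$.

View a policy as a process of actions adapted to the shocks and its own coins. Changing $u_t$ to $1$ when $\varphi_t=1$ leaves the current loss unchanged and increases no later loss. So we may restrict to processes with $u_t=1$ whenever $\varphi_t=1$.

Fix such a process and its randomness. Each $d_t$ is a nondecreasing, $1$-Lipschitz function of the initial $d$, with zero derivative almost everywhere on $\{d_t=0\}$. The derivative of the total loss therefore lies between $0$ and $\sum_t\varphi_te^{-d_t}\mathbf 1\{d_t>0\}$.

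On an interval where $\varphi_t=1$, the positive values of $d_t$ are spaced by $1$. They contribute at most $e/(e-1)<2$, so the whole sum is at most $6$. The optimal loss-to-go is thus $6$-Lipschitz in $d$, and $Q_t^\star(x,\cdot)$ is $\kappa(1+6(m+1))$-Lipschitz. ∎

Now fix an algorithm together with its advice, and run it on the decoy. Define

$$\Delta_t=\sum_{j<t}(1-u_j)\quad(0\le t\le H),\qquad \overline\Delta=\mathbb E\Delta_H/T.$$

These quantities do not depend on $\zeta$.

**Lemma 5.** For some $\zeta$, the algorithm's ratio on the decoy satisfies

$$J/J^\star\ge1+\kappa\big(H/T-\overline\Delta+\beta(1-H/T)\big)-\kappa/m.\tag{11}$$

On the promised instance, its expected total loss exceeds that of the policy $u\equiv1$ by at least $\mathbb EX_S-2$. Here $S$ is independent of $(\Delta_t)$, and

$$X_t=g\min\{T-t,\ m\Delta_t\}-\Delta_t.$$

*Proof.* Draw the $\zeta_t$ independently and uniformly. Then $u_t$ is independent of $\zeta_t$, so each step $t\ge H$ has expected loss at least $\beta(1-1/m)$. Some fixed $\zeta$ therefore satisfies (11).

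On the promised instance, the observations before step $S$ are those of the decoy. We may thus couple the two runs so that their actions agree before $S$. The loss before $S$ is $S-\Delta_S$. Afterwards $v_{S+j}\le\min\{1,e^{j-m\Delta_S}\}$, and so

$$\sum_{0\le j<T-S}(1-v_{S+j})\ge\min\{T-S,\ m\Delta_S\}-2.$$

The total loss is therefore at least $S+(1-g)(T-S)+X_S-2$. The policy $u\equiv1$ has total loss exactly $S+(1-g)(T-S)$. ∎

If $H\le z_+T$, we may choose $\beta=(1-z_+)T/(T-H)\le1$. The decoy then has $J(\overline\pi)\le\rho J^\star$, and (11) shows that the robustness $l$ satisfies

$$l\ge\rho+\kappa(H/T-\overline\Delta)-\kappa/m.\tag{12}$$

### E.2 Proof of Theorem 5.3

Fix $z\in(z_-,z_+]$. Take $g=1$, $H=\lfloor zT\rfloor$, and $\beta$ as in (12).

Let $t_0\le H$ be the last time at which $\Delta_t\le T/m$. For $t\le t_0$ we have $X_t\ge-T/m$. For $t>t_0$, since $0\le\Delta_t-\Delta_{t-1}\le1$,

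$$X_t=T-t-\Delta_t\ \ge\ (T-t)\Delta_t-(T-t+1)\Delta_{t-1}-1.$$

Summing over $t$ and using $\Delta_{t_0}\le T/m$ gives

$$\sum_{t=1}^HX_t\ge(T-H)\Delta_H-T^2/m-H.$$

By Lemma 5, on the promised instance every algorithm satisfies

$$F\ge\frac z2+\frac{1-z}{z}\,\overline\Delta-\frac1{mz}-o(1).\tag{13}$$

We check that the promised instance belongs to the class. By (13) and the policy $u\equiv1$, its optimal average loss lies between $z/2-1/(mz)-o(1)$ and $z/2+o(1)$. The baseline has $F(\overline\pi)\le1-z/2$. The condition $z>z_-$ is equivalent to

$$1+\kappa(1-z/2)<\rho\,(1+\kappa z/2).\tag{14}$$

So $J(\overline\pi)\le\rho J^\star$ once $m$ and then $T$ are large enough. Lemma 4 supplies the other assumptions.

Consistency now requires $1+\kappa F\le k(1+\kappa z/2)+o(1)$. With (13), this gives

$$\overline\Delta\le\Gamma_k(z)+\frac1{m(1-z)}+o(1).$$

Substituting into (12),

$$l\ge\rho+\kappa\big(z-\Gamma_k(z)\big)-\frac{2\kappa}{m(1-z)}-o(1).$$

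To finish, choose $z$ close to the maximizer in (4), and then choose $m$ large. ∎

### E.3 Proof of Theorem 5.4

Use the deterministic versions, with $m\ge T/H$. Since $\Delta_H\le H$,

$$X_H\ge\frac{g(T-H)-H}{H}\,\Delta_H.\tag{15}$$

In both parts $H$ is a fixed fraction of $T$, so $m$ can be chosen independently of $T$.

**Part 1.** Fix $z\in(z_-,z_+]$. Take $g=1$, $H=\lfloor zT/2\rfloor$, and $\beta$ as in (12). On the promised instance, Lemma 5 and (15) give

$$F\ge\frac z2+\frac{2(1-z)}{z}\,\overline\Delta-o(1).$$

The optimal average loss is $z/2+o(1)$, and $F(\overline\pi)\le1-z/2+o(1)$. By (14), the instance belongs to the class for large $T$.

Consistency gives $\overline\Delta\le\Gamma_k(z)/2+o(1)$. Then (12) gives

$$l\ge\rho+\frac\kappa2\big(z-\Gamma_k(z)\big)-\frac\kappa m-o(1).$$

Choose $z$ close to the maximizer in (4), and then choose $m$ large.

**Part 2.** Take $g=\theta(1-1/\rho)/\kappa\le1$ and $\beta=(\rho-1)/\kappa$.

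Before step $H$, the baseline pays the minimum possible cost $1$ in both instances. From step $H$ on, all costs lie in $[\theta/\rho,\theta]$ in the promised instance and in $[1,\rho]$ in the decoy. Both baselines are therefore restartable.

Since $1-1/\rho<g\le1$, we can fix $z$ with

$$\frac{\rho-1}{2\rho}<z<\frac g{1+g}.$$

Let $H=\lfloor zT\rfloor$. The coefficient in (15) tends to a positive constant, so $(1+o(1))$-consistency forces $\overline\Delta=o(1)$. Then (11) gives

$$l\ge\rho+z(\theta-\rho)-\kappa/m-o(1).$$

For large $m$ and $T$, this exceeds $\rho+\frac{(\rho-1)(\theta-\rho)}{2\rho}$. ∎
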